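# One Short Reduction for the Hardness of Commitment in Stochastic Games with Bounded Memory or No Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Letchford, MacDermed, Conitzer, Parr, and Isbell (2012) showed that finding an optimal strategy to commit to in a two-player stochastic game is NP-hard if the leader remembers only a constant number of rounds, or if she cannot send signals. Their result holds for every positive discount factor, with ties broken in the leader's favor. Its three parts use reductions from 3SAT and KNAPSACK. We prove all three at once by a reduction from PARTITION whose analysis consists of two inequalities. As a supplement, we give a second short proof for constant memory. It uses a single 2×2 matrix with payoffs 0 and 1, and also yields strong NP-hardness and inapproximability.

## 1 Introduction

In a Stackelberg game, player 1 (the leader) announces a strategy, and player 2 (the follower) responds to it optimally. For two-player normal-form games, linear programming finds the best announcement in polynomial time (Conitzer and Sandholm 2006). When play takes several rounds, the leader can face an all-or-nothing choice even though she is allowed to randomize.

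**Example 1.** *A prize is in dispute. Player 2 may concede it to player 1, or he may appeal. After an appeal, player 1 either grants him the prize or denies it, in which case nobody gets it. Suppose that she commits to granting with probability $p$. If $p>0$, he appeals and she gets nothing. If $p=0$, he gets nothing. So the prize cannot be shared, even in expectation.*

*She could share it by tossing a coin, showing him the result, and then ruling as the coin says. For this she must be able both to send a signal and to remember it.*

Letchford et al. (2012) proved that optimal commitment in stochastic games is NP-hard when either ability is restricted. Their Theorem 3 treats stationary strategies. It reduces from 3SAT, with a 3×6 simultaneous-move game for each clause and separate arguments for positive and negative literals. Their Theorem 4 extends this to constant memory by adding idle states. Their Theorem 5 treats unlimited memory without signals by a different reduction, from KNAPSACK.

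Other reductions have appeared since. Gan et al. (2022) reduce INDEPENDENT SET to a dynamic persuasion problem, and remark that their argument adapts to bounded memory and to the inapproximability of commitment in stochastic games. Bernasconi et al. (2023) reduce VERTEX COVER to Markovian persuasion. Dibangoye et al. (2025) prove hardness for deterministic memoryless commitments. All of these hardness results restrict the leader's memory.

This paper derives all three theorems of Letchford et al. from Example 1. We take many prizes and let player 2 walk away unless he receives half of their total weight. No prize can be shared, so player 1 obtains the other half exactly when the prizes can be split evenly. The proof has no clauses, graphs or simultaneous moves, and never computes the follower's beliefs. Its only outside ingredient is the NP-hardness of PARTITION.

The closest earlier construction is the KNAPSACK reduction of Letchford and Conitzer (2010), on which Theorem 5 of Letchford et al. is based. We borrow its layout: an outside option, a lottery over items, a follower move, and a leader move. The idle states come from Theorem 4 of Letchford et al. Number problems were also encoded in game trees by Littman et al. (2006), using KNAPSACK, and by Hansen and Sølvsten (2020), using PARTITION, both for equilibria without commitment. Our contribution is to observe that this layout also defeats correlation, provided the leader forgets her signal before she moves. This makes the 3SAT reduction unnecessary. We also move the numbers into the lottery, so that all items are the same game and no payoff depends on the discount factor.

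## 2 Stochastic games

A two-player stochastic game has finitely many states, each with a finite set of actions for each player. Play starts in state $S$ in round 0. In each round the players choose actions simultaneously, and these determine an outcome $(x,y);t$. Here $x$ and $y$ are the payoffs to players 1 and 2, and $t$ is the next state or a distribution over states. A player's utility is the expected sum of that player's payoffs, with round $r$ weighted by $\gamma^r$ for a discount factor $\gamma\in(0,1]$. In our games utilities are finite even for $\gamma=1$.

A state is *idle* if each player has one action there and both payoffs are 0. The state $E$ is idle and absorbing. We write $t^{(k)}$ for the start of a chain of $k$ idle states that leads to $t$, with $t^{(0)}=t$. Different states have disjoint chains.

## 3 Commitment and signals

We use the model of Letchford et al. (2012). A strategy for player 1 has *memory $h$* if, in each round, she draws her action from a distribution determined by the current state and by the states and actions of the previous $h$ rounds. It is *stationary* if $h=0$, and it may use the whole history if $h=\infty$.

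With *correlation*, she draws her action jointly with a signal, under the same restriction. Player 2 sees the signal before he moves. Our proofs are unchanged if signals are recommended actions and she also remembers those of the previous $h$ rounds, because an idle state offers only one action to recommend.

Player 2 knows the strategy she has committed to, and his memory is unlimited. He plays a best response, and among best responses he picks one that is best for her. A commitment is *optimal* if it maximizes her resulting utility within the allowed class.

## 4 Hardness results

Figure 1 lists the five cases that Letchford et al. prove NP-hard. Theorem 1 covers all of them.

| | $h=0$ | $0<h<\infty$ | $h=\infty$ |
|---|---|---|---|
| Correlation | their Theorem 3 | their Theorem 4 | not claimed |
| No correlation | their Theorem 3 | their Theorem 4 | their Theorem 5 |

*Figure 1: The hardness results of Letchford et al. (2012).*

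### 4.1 One reduction for all five cases

**Theorem 1.** *Fix any $\gamma\in(0,1]$. In the model of Section 3, computing an optimal commitment with memory $h$ is NP-hard*

*(a) for every constant $h\ge 0$, with or without correlation, and*

*(b) for $h=\infty$ without correlation.*

*Proof.* An instance of PARTITION consists of positive integers $a_1,\dots,a_n$. Put $w_i=a_i/\sum_j a_j$ and $w(X)=\sum_{i\in X}w_i$. It is NP-hard to decide whether some $X\subseteq\{1,\dots,n\}$ has $w(X)=1/2$ (Karp 1972).

**The game:** Let $k=h$ in case (a) and $k=0$ in case (b). Figure 2 defines the game, which can be built in polynomial time. Player 2 either quits for a payoff of $1/2$, or enters and plays Example 1 for a random item. Player 1 can be paid only in round 1, and player 2 only in round $k+2$.

| State | Who chooses | Action | Outcome |
|---|---|---|---|
| $S$ | player 2 | Enter | $(0,0);\ w_1I_1+\dots+w_nI_n$ |
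| | | Quit | $(0,0);\ Q^{(k+1)}$ |
| $I_i$ | player 2 | Concede | $(1,0);\ E$ |
| | | Appeal | $(0,0);\ J_i^{(k)}$ |
| $J_i$ | player 1 | Grant | $(0,1);\ E$ |
| | | Deny | $(0,0);\ E$ |
| $Q$ | nobody | | $(0,1/2);\ E$ |

*Figure 2: The game for Theorem 1. A player who does not choose has a single action.*

**Upper bound:** Fix a commitment. The probability $p_i$ that player 1 grants an appeal for item $i$ does not depend on any earlier signal. In case (a), this is because all the rounds she remembers at $J_i$ are idle. In case (b), there are no signals and only one history leads to $J_i$.

Let $X=\{i:p_i=0\}$. If the item drawn is in $X$, player 2 gets nothing. If it is not, he strictly prefers to appeal, and player 1 gets nothing. So if he enters, after any signal, the players' conditional utilities satisfy

$$u_1\le \gamma\, w(X),\qquad u_2\le\gamma^{k+2}\,\bigl(1-w(X)\bigr).$$

Quitting gives him $\gamma^{k+2}/2$ and gives her 0. Hence she gets 0 if $w(X)>1/2$, and at most $\gamma\,w(X)$ otherwise.

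**Lower bound:** Take any $X$ with $w(X)\le 1/2$. Let her deny on $X$ and grant elsewhere, which needs neither memory nor signals. It is a best response for him to enter, concede on $X$, and appeal elsewhere. This gives her $\gamma\,w(X)$.

**Equivalence to PARTITION:** Her optimal utility is therefore

$$\gamma\cdot\max\{w(X): w(X)\le 1/2\}.$$

If an even split exists, this equals $\gamma/2$, and by the upper bound the set $\{i:p_i=0\}$ of every optimal commitment has weight $1/2$. Otherwise no set has weight $1/2$. Weighing this one set decides the instance. □

The argument stops at the remaining cell of Figure 1. With signals and unlimited memory, player 1 can toss a fair coin at $I_i$ as in Example 1, and she obtains $\gamma/2$ in every instance. Indeed, optimal correlated commitment with unlimited memory can be computed in polynomial time on trees (Bošanský et al. 2015) and in finite-horizon turn-taking games (Zhang, Cheng, and Conitzer 2023).

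### 4.2 Small numbers and lotteries before play

The proof of the main theorem is complete, but it has two features that a reduction from 3SAT avoids. First, PARTITION needs numbers written in binary. Second, the proof counts a coin tossed in an earlier round as something that player 1 must remember. One could instead allow her a *lottery before play*: she commits to a finite distribution over strategies with memory $h$, draws one privately, and follows it throughout. Her signals can then carry information about her later actions.

The following independent proof of case (a) has neither feature. The choice of INDEPENDENT SET follows Gan et al. (2022), to whom the inapproximability conclusion in the model of Section 3 is due. Here the game is played directly on the graph.

**Theorem 2.** *Fix any $\gamma\in(0,1]$ and any constant $h\ge0$. Computing an optimal commitment with memory $h$ is strongly NP-hard, with or without correlation, and with or without a lottery before play. This holds even if all payoffs are 0 or 1 and each player has at most two actions per state.*

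*Proof.* Let $G$ be a simple graph on $n$ vertices, and let $\alpha$ be the size of a largest independent set. Finding such a set is NP-hard (Karp 1972).

**The game:** The state $S$ is idle and leads to $v^{(h)}$ for a uniformly random vertex $v$. Each vertex $v$ is a state, shown in Figure 3. The distribution $N_v$ puts probability $1/n$ on $u^{(h)}$ for each neighbor $u$ of $v$. It puts the remaining probability, which is at least $1/n$, on $E$.

| $v$ | Stop | Go |
|---|---|---|
| **In** | $(1,1);\ E$ | $(0,1);\ N_v$ |
| **Out** | $(0,0);\ E$ | $(0,0);\ E$ |

*Figure 3: A vertex state for Theorem 2. Player 1 chooses the row.*

**Upper bound:** Because of the idle chain, a strategy with memory $h$ plays In with the same probability at every visit to $v$. Let $X$ be the set of vertices where this probability is positive. Let $Y$ be the set of vertices of $X$ with no neighbor in $X$. Then $Y$ is independent.

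Whatever signals he has seen, player 2 loses nothing by replacing Stop with Go. His current payoff is unchanged, and later payoffs are nonnegative. He gains in expectation if she is playing In at a vertex with a neighbor in $X$. So under a best response, with probability 1, the outcome (In, Stop) occurs only in $Y$.

This is the only outcome that pays her, and it ends the game. A vertex of $Y$ can be visited only as the first vertex, because arriving from a neighbor requires In at that neighbor. Her utility is thus at most $\gamma^{h+1}|Y|/n$.

With a lottery before play, $X$ and $Y$ depend on the draw. The comparison of Stop with Go holds for every draw, and the first vertex is independent of the draw. The same bound follows with $|Y|$ replaced by its expectation.

**Lower bound:** Let her play In on a largest independent set and Out elsewhere. Player 2 can then earn nothing after the first vertex, so it is a best response to stop there. This gives her $\gamma^{h+1}\alpha/n$.

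**Equivalence to INDEPENDENT SET:** Her optimal utility is $\gamma^{h+1}\alpha/n$. So the set $Y$ of an optimal commitment is a largest independent set. For a lottery, take the largest $Y$ among the strategies in its support. □

The same bounds turn a commitment within a factor $\rho$ of optimal into an independent set of size at least $\alpha/\rho$. For every $\epsilon>0$, it is NP-hard to approximate $\alpha$ within a factor $n^{1-\epsilon}$ (Zuckerman 2007). It is therefore NP-hard to find a commitment with constant memory $h$ within that factor of optimal in these games, which have $(h+1)n+2$ states.

## 5 Conclusion

A leader who cannot signal, or who forgets her signal before she acts, cannot share the prize of Example 1. Applying this fact to each item of a PARTITION instance proves all five hardness cases of Letchford et al. (2012), for every discount factor in $(0,1]$. For constant memory, a 2×2 game placed on the vertices of a graph gives strong NP-hardness as well. We make no hardness claim for a leader who has both signals and unlimited memory.

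## References

Bernasconi, M.; Castiglioni, M.; Marchesi, A.; and Mutti, M. 2023. Persuading farsighted receivers in MDPs: the power of honesty. arXiv:2306.12221.

Bošanský, B.; Brânzei, S.; Hansen, K. A.; Miltersen, P. B.; and Sørensen, T. B. 2015. Computation of Stackelberg equilibria of finite sequential games. arXiv:1507.07677.

Conitzer, V., and Sandholm, T. 2006. Computing the optimal strategy to commit to. In *EC*, 82–90.

Dibangoye, J. S.; Le Marre, T.; Sankur, O.; and Schwarzentruber, F. 2025. On dynamic programming theory for leader-follower stochastic games. arXiv:2512.05667.

Gan, J.; Majumdar, R.; Radanovic, G.; and Singla, A. 2022. Bayesian persuasion in sequential decision-making. In *AAAI*. arXiv:2106.05137.

Hansen, K. A., and Sølvsten, S. C. 2020. Existential theory of the reals completeness of stationary Nash equilibria in perfect information stochastic games. arXiv:2006.08314.

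Karp, R. M. 1972. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103.

Letchford, J., and Conitzer, V. 2010. Computing optimal strategies to commit to in extensive-form games. In *EC*, 83–92.

Letchford, J.; MacDermed, L.; Conitzer, V.; Parr, R.; and Isbell, C. L. 2012. Computing optimal strategies to commit to in stochastic games. In *AAAI*. doi:10.1609/aaai.v26i1.8267.

Littman, M. L.; Ravi, N.; Talwar, A.; and Zinkevich, M. 2006. An efficient optimal-equilibrium algorithm for two-player game trees. In *UAI*. arXiv:1206.6855.

Zhang, H.; Cheng, Y.; and Conitzer, V. 2023. Efficiently solving turn-taking stochastic games with extensive-form correlation. In *EC*. arXiv:2412.16934.

Zuckerman, D. 2007. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3:103–128.
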